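# Fused Partial Gromov–Wasserstein Matches Geodesic Ribbons

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fused Partial Gromov–Wasserstein (FPGW) problem is designed to find a part that two objects share. We ask what it selects when no such part exists. For two surfaces with disjoint curvature ranges, one might expect a small patch of each. We prove that, for geodesic distances and a small penalty, every optimal plan instead lies in a single thin ribbon along a geodesic. The ribbon's width is proportional to the transported mass, and its length does not tend to zero. If distances are raised to a power $r$, the ribbon persists for $r<2$ and is replaced by a single patch for $r>2$. We also find the exact order of the optimal cost for all exponents.

## 1 Introduction

The Gromov–Wasserstein (GW) distance [2] compares objects through their internal distances. Fused GW [3] adds features, and partial GW [4, 5] allows some mass to remain unmatched. Bai et al. [1] combine the two, in a penalized form (FPGW) and a mass-constrained form (FMPGW). They match a mesh to pieces of itself, using the distance to an anchor point as the feature. In that experiment a common part exists by construction. The problem also returns a matching when there is none, and this paper describes that matching.

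In partial optimal transport, the geometry of the transported region was studied by Caffarelli and McCann [6] and Figalli [7]. The theory of partial GW covers metric properties [1, 5, 8] and robust estimation [9], while the structural results collected in [10] concern balanced plans. Bronstein and Bronstein [11] observed that partial shape matching constrained only by area can select irregular parts. We know of no earlier theorem that identifies the region selected by partial GW between incompatible shapes, or its cost at small mass.

The closest mathematical results come from non-Euclidean elasticity, where curvature determines the energy of small balls and thin tubes [12, 13, 14]. There the domain is prescribed and the energy is local. Crystals growing on a sphere are also known to form ribbon-like domains [15]. Here the domain is free, the energy involves all pairs of points, and plans need not be maps.

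Our contributions are the following.

- For surfaces with disjoint curvature ranges, we determine the order of FMPGW at every mass.
- We prove that optimal plans lie in one geodesic ribbon when $r<2$ and in one patch when $r>2$. Up to a small fraction of its mass, so does every plan whose cost is within a constant factor of the optimum.
- Without features, we show that disjointness of the curvature ranges is also necessary for this order of cost.

## 2 Background: FPGW Problems between Surfaces

Let $X,Y$ be closed, connected, smooth Riemannian surfaces, with geodesic distances $d_X,d_Y$ and Gauss curvatures $K_X,K_Y$. Let $\mu,\nu$ be measures whose densities with respect to area lie between two positive constants. We write points of $Z=X\times Y$ as $z=(x,y)$, and put
$$d_Z=\max(d_X,d_Y),\qquad \Delta_r(z,z')=|d_X^r(x,x')-d_Y^r(y,y')|.$$

Fix $q,r\ge1$, weights $\omega_1\ge0$ and $\omega_2>0$, and a pair of anchors $z_\circ=(x_\circ,y_\circ)$. The feature of a point is its geodesic distance to the anchor. This is the intrinsic version of the feature used in [1, Section 4.3]. The cost of a plan $\gamma$ is
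$$\mathcal L(\gamma)=\omega_1\int\Delta_1(z_\circ,z)^q\,d\gamma(z)+\omega_2\,\gamma^{\otimes2}(\Delta_r^q).$$

Let $\Gamma_\le$ consist of the nonnegative measures on $Z$ whose marginals are dominated by $\mu$ and $\nu$. Let $\Gamma_\le^\rho$ consist of those with total mass $|\gamma|=\rho$. The two problems are
$$FMPGW_\rho=\min_{\gamma\in\Gamma^\rho_\le}\mathcal L(\gamma),\tag{1}$$
$$FPGW_\lambda=\min_{\gamma\in\Gamma_\le}\ \mathcal L(\gamma)+\lambda\big(|\mu|^2+|\nu|^2-2|\gamma|^2\big).\tag{2}$$
Minimizers exist by weak compactness. The case $\omega_1=0$ is partial GW.

## 3 The Shape of Fused Partial Gromov–Wasserstein Plans

A *geodesic pair* $g=(g_X,g_Y)$ consists of two unit-speed geodesics $g_X:\mathbb R\to X$ and $g_Y:\mathbb R\to Y$. Its *ribbon* of width $w$ is
$$R(g,w)=\{z\in Z:\ d_Z(z,g(s))\le w\ \text{ for some } |s|\le2\operatorname{diam}Z\}.$$
A plan supported in this set matches two thin strips according to arc length. Put
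$$\alpha=\max\{2,\ 1+r/2\}.$$

**Theorem 3.1.** *Suppose that $K_X(X)\cap K_Y(Y)=\emptyset$.*

*(1) For $0<\rho\le\min(|\mu|,|\nu|)$, we have $FMPGW_\rho\asymp\rho^{2+q\alpha}$.*

*In (2)–(4), $\lambda>0$ is sufficiently small, $\gamma$ is any minimizer of $FPGW_\lambda$, and $\rho=|\gamma|$.*

*(2) The transported mass satisfies $\rho\asymp\lambda^{1/(q\alpha)}$.*

*(3) If $r<2$, then $\operatorname{supp}\gamma\subset R(g,C\rho)$ for a single geodesic pair $g$, and $\operatorname{diam}\operatorname{supp}\gamma\asymp1$. If $\omega_1>0$, this ribbon contains $z_\circ$.*

*(4) If $r>2$, then $\operatorname{supp}\gamma$ lies in a single ball of radius $C\sqrt\rho$. If $\omega_1>0$, this ball contains $z_\circ$.*

*(5) Let $\Lambda\ge1$ and $0<\varepsilon<1/2$. For any $\rho>0$ and any $\gamma\in\Gamma_\le^\rho$ with $\mathcal L(\gamma)\le\Lambda\, FMPGW_\rho$, the conclusions of (3) and (4) hold with $\operatorname{supp}\gamma$ replaced by a set of $\gamma$-mass at least $(1-\varepsilon)\rho$. The constants then depend also on $\Lambda$ and $\varepsilon$.*

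The width $\rho$ and the radius $\sqrt\rho$ have optimal order, since smaller sets cannot carry mass $\rho$. At $r=2$, patches and ribbons attain the same order of cost, as do the rectangles between them (Appendix C).

**Theorem 3.2.** *Suppose that $K_X(X)\cap K_Y(Y)\ne\emptyset$ and $\omega_1=0$. Then $FMPGW_\rho=o(\rho^{2+q\alpha})$ as $\rho\to0$. For each $\varepsilon>0$, its minimizers give mass $o(\rho)$ to*
$$Z_\varepsilon=\{(x,y):|K_X(x)-K_Y(y)|\ge\varepsilon\}.$$

The exponent comes from a simple count. Matching two $\ell\times w$ strips along geodesics distorts $d^r$ by about $\ell^rw^2$. At fixed area $\rho=\ell w$, this equals $\ell^{r-2}\rho^2$. The main work is to control arbitrary plans and to exclude unions of several ribbons or patches. The proofs are in Appendices B–F.

## 4 Applications

### 4.1 Toy example: two spheres

Take two round spheres of different radii, with $r=1$ and $q=2$. Then $FMPGW_\rho\asymp\rho^6$. For small $\lambda$, FPGW transports mass of order $\lambda^{1/4}$, all of it within $O(\lambda^{1/4})$ of one great circle on each sphere.

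By Proposition D.2, a plan whose support has diameter $\ell$ costs at least a constant times $\rho^6/\ell^2$. Matching two caps of area $\asymp\rho$ is therefore worse than optimal by a factor of order at least $1/\rho$.

### 4.2 Geometry matching on meshes

Discretize each surface by a Borel map onto a finite subset that fixes the anchor and moves points by at most $\eta$. Give the subset the pushforward measure and any distance within $\eta$ of the geodesic one.

Continuous plans push forward to discrete plans. Conversely, a discrete plan lifts by spreading each entry over the product of the two cells, proportionally to $\mu\otimes\nu$. Both operations preserve mass and feasibility, and they change $\Delta_1$ and $\Delta_r$ by $O(\eta)$. The new cost is thus at most $2^{q-1}$ times the old one, plus $O(\rho\eta^q)$.

Hence, if the curvature ranges are disjoint and $\eta^q\le\rho^{1+q\alpha}$, Theorem 3.1(5) applies to the lift of every discrete FMPGW minimizer.

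## 5 Summary

Between surfaces with no common curvature value, FPGW at small mass matches one long geodesic ribbon for $r<2$ and one patch for $r>2$. We determined the dimensions of these regions and the cost up to constant factors. The exact constants, the shape of minimizers at $r=2$, the precise rate when the curvature ranges meet, and manifolds of higher dimension are not treated here.

## Appendix A. Notation

- Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on the data of Section 2 and on parameters declared fixed. They never depend on $\rho$, $\lambda$ or the plan.
- $B(z,\ell)$ is the closed $d_Z$-ball of radius $\ell$.
- $u\wedge v$ is the determinant in an oriented Euclidean plane.
- $\operatorname{sn}_\kappa$ solves $f''+\kappa f=0$ with $f(0)=0$ and $f'(0)=1$. We put $\operatorname{md}_\kappa(t)=\int_0^t\operatorname{sn}_\kappa$.
- For a triangle with sides $a,b,c$, the *comparison angle* $\theta_\kappa$ is the angle between $a$ and $b$ in the triangle with the same sides in constant curvature $\kappa$.
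- The *Heron area* of that triangle is $A=\frac12ab\sin\theta_0$.

We often use the elementary inequalities
$$d_Z^{\,r-1}\Delta_1\le\Delta_r\le r\,d_Z^{\,r-1}\Delta_1,\qquad \Delta_2\le2\,d_Z^{\,2-r}\Delta_r.\tag{3}$$

## Appendix B. Background of Comparison Geometry

The first two lemmas are forms of Legendre's theorem on small triangles. We include proofs because the errors must be uniform over arbitrarily thin triangles.

**Lemma B.1.** *Fix a compact interval $I\ni0$ and $S>0$ such that $\kappa S^2<\pi^2$ on $I$. Let $\kappa\in I$, and consider triangles with $a,b>0$ and semiperimeter $s\le S$.*

*(i) We have $\sin\theta_\kappa\asymp\sin\theta_0$ and $\partial_\kappa\theta_\kappa\asymp A$. Moreover,*
$$\sin\theta_\kappa=(1+O(s^2))\sin\theta_0,\qquad \partial_\kappa\theta_\kappa=(1+O(s^2))\,A/3.$$

*(ii) If corresponding sides of two such triangles differ by at most $\delta\le\min(a,b)/2$, their values of $\cos\theta_\kappa$ differ by $O(\delta/\min(a,b))$.*

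*Proof.* (i) For a degenerate triangle, $\theta_\kappa$ is identically $0$ or $\pi$. Otherwise the half-angle formula gives
$$\tan^2\frac{\theta_\kappa}2=\frac{\operatorname{sn}_\kappa(s-a)\operatorname{sn}_\kappa(s-b)}{\operatorname{sn}_\kappa(s)\operatorname{sn}_\kappa(s-c)}.$$
Consider the smooth even function
$$\psi(t)=\partial_\kappa\log\frac{\operatorname{sn}_\kappa t}{t}=\frac1{2\kappa}\Big(\frac{t\operatorname{sn}_\kappa't}{\operatorname{sn}_\kappa t}-1\Big),$$
which equals $-t^2/6$ when $\kappa=0$. It is negative for $0<|t|\le S$, and $\psi''=2\psi/\operatorname{sn}_\kappa^2$. Hence $-\psi''\asymp1$ and $-\psi''=\frac13+O(t^2)$ on $[-S,S]$.

Differentiating the logarithm of the half-angle formula, and using $s-a-b=-(s-c)$, we obtain
$$\frac{\partial_\kappa\theta_\kappa}{\sin\theta_\kappa}=-\frac12\int_0^a\!\!\int_0^b\psi''(s-u-v)\,dv\,du .$$
The right side is $\asymp ab$ and equals $(1+O(s^2))ab/6$. In particular $|\partial_\kappa\log\sin\theta_\kappa|\lesssim s^2$. This gives the claims about $\sin\theta_\kappa$, and those about $\partial_\kappa\theta_\kappa$ follow.

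(ii) The law of cosines reads
$$\cos\theta_\kappa=\frac{\operatorname{md}_\kappa a+\operatorname{md}_\kappa b-\kappa\operatorname{md}_\kappa a\operatorname{md}_\kappa b-\operatorname{md}_\kappa c}{\operatorname{sn}_\kappa a\,\operatorname{sn}_\kappa b}.$$
The numerator and denominator each change by $O((a+b)\delta)$. The denominator is $\asymp ab$, and the quotient is bounded by one in absolute value. ∎

**Lemma B.2.** *Let $p,p',p''$ lie in a ball of sufficiently small radius $\ell$ in $X$ or $Y$. Put $u=\exp_p^{-1}p'$ and $v=\exp_p^{-1}p''$. For some $\kappa$ between the extreme values of the curvature on the filled triangle,*
$$|u\wedge v|=(2+O(\ell^2))A,\tag{4}$$
$$\tfrac12\big(|u|^2+|v|^2-d(p',p'')^2\big)=\langle u,v\rangle+\tfrac16\big(\kappa+O(\ell^2)\big)(u\wedge v)^2.\tag{5}$$
*If $u,v\neq0$, the angle at $p$ equals $\theta_\kappa$.*

*Proof.* The degenerate case is immediate. A small filled triangle is convex. If its curvature lies in $[\kappa_-,\kappa_+]$, the Alexandrov–Toponogov comparison theorems [17] place its angle in $[\theta_{\kappa_-},\theta_{\kappa_+}]$. The angle therefore equals $\theta_\kappa$ for some $\kappa\in[\kappa_-,\kappa_+]$, and (4) follows from Lemma B.1.

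The left side of (5) is $ab\cos\theta_0$, while $\langle u,v\rangle=ab\cos\theta_\kappa$. Their difference is
$$\int_0^\kappa ab\sin\theta_k\,\partial_k\theta_k\,dk=\tfrac23\kappa A^2(1+O(\ell^2)).\qquad∎$$

## Appendix C. The Upper Bound in Theorem 3.1(1)

**Proposition C.1.** *For any two surfaces, $FMPGW_\rho\lesssim\rho^{2+q\alpha}$.*

*Proof.* We may assume that $\rho$ is small. In both constructions we choose charts on $X$ and $Y$ and match points with equal coordinates in a rectangle of area $\asymp\rho$. We use a small constant multiple of Lebesgue measure, so that the plan lies in $\Gamma_\le^\rho$. Matched points will be equally far from their anchors, so the feature cost vanishes.

**Case 1: $r\ge2$.** Use normal coordinates at the anchors and a small rectangle centered at the origin. Any two of its points satisfy $u\wedge u'=O(\rho)$, so (5) gives $\Delta_2=O(\rho^2)$. This settles $r=2$ for every aspect ratio. For a square, (3) gives $\Delta_r=O(\rho^{1+r/2})$.

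**Case 2: $r<2$.** In polar coordinates at $x_\circ$, the metric is $ds^2+J(s,\vartheta)^2d\vartheta^2$. Fix a small $\ell>0$, put $t=J(s,0)\vartheta$, and restrict to $s\in[\ell,2\ell]$ and $|t|\le w$, where $w\asymp\rho$.

The function $d_X^2-(s-s')^2$ is smooth and nonnegative, and it vanishes when $\vartheta=\vartheta'$. It therefore equals $H\cdot(\vartheta-\vartheta')^2$ for a smooth function $H$, and $H=J^2$ on the diagonal. With $e=|(s,t)-(s',t')|$, we have
$$|\vartheta-\vartheta'|\lesssim\min(w,e),\qquad H=J(s,0)^2+O(e+w),$$
$$J(s,0)(\vartheta-\vartheta')=t-t'+O(we).$$
It follows that $d_X^2=e^2+O(w^2e)$, and hence $d_X=e+O(w^2)$. The same holds on $Y$. Thus $\Delta_r\lesssim\Delta_1=O(\rho^2)$. ∎

## Appendix D. The Lower Bound in Theorem 3.1(1)

The idea that four-point distances detect curvature is due to Wald [16]. We need a quantitative version for two surfaces that is uniform in the shape of the configuration.

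By Ramsey's theorem, we can fix $N$ such that every two-coloring of the triples of an $N$-element set has four elements whose triples all have the same color.

**Lemma D.1.** *Fix $\varepsilon>0$. There is $\ell_\varepsilon>0$ such that, for $z\in Z_\varepsilon$ and any $z_1,\dots,z_N\in B(z,\ell_\varepsilon)$,*
$$\min_{i<j<k}A(x_i,x_j,x_k)^2\lesssim\max_{i,j}\Delta_2(z_i,z_j).$$

*Proof.* Let $A_{\min}$ be the smallest Heron area and $\delta$ the largest value of $\Delta_2$. We may assume that $A_{\min}>0$ and $\delta\le A_{\min}^2$. Below, $o(1)$ tends to zero uniformly as $\ell_\varepsilon\to0$.

**Step 1. Matching orientations.** By Heron's formula, $A^2$ is a quadratic form in the squared sides. The squared Heron areas of corresponding triangles in $X$ and $Y$ thus differ by $O(\ell_\varepsilon^2\delta)$. In particular, their ratio is $1+o(1)$.

Orient the two balls, and give an ordered triangle $(p,p',p'')$ the sign of $u\wedge v$. This sign is alternating in the three vertices. For an exchange of $p'$ and $p''$ this is clear. For an exchange of $p$ and $p'$, note that the sign records the side of the directed geodesic $pp'$ on which $p''$ lies.

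Color each triple according to whether its signs in $X$ and $Y$ agree. After relabeling, and possibly reversing one orientation, the signs agree on all triples from $z_1,\dots,z_4$.

**Step 2. Choosing a base vertex.** Let $A_{ijk}$ denote signed Heron areas in $X$. Put
$$(f_1,f_2,f_3,f_4)=(A_{234},A_{143},A_{124},A_{132}),\qquad \bar A=\max_j|f_j|,\qquad \Sigma_i=\sum_{j\ne i}f_j.$$
Since $3f_j=\sum_{i\ne j}\Sigma_i-2\Sigma_j$, some $|\Sigma_i|$ is at least $\frac35\bar A$. Relabeling the four points permutes the $f_j$ up to a common sign, so we may take $i=4$.

**Step 3. A bilinear identity.** For $j\le3$, let $u_j=\exp_{x_4}^{-1}x_j$, and put
$$\sigma=(u_2\wedge u_3,\ u_3\wedge u_1,\ u_1\wedge u_2).$$
Define $v_j$ and $\sigma'$ in the same way on $Y$. In dimension two, $\sum_j\sigma_ju_j=0$ and $\sum_j\sigma_j'v_j=0$. By (4) and Step 1, both $\sigma_j$ and $\sigma'_j$ equal $(2+o(1))f_j$.

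Let
$$G^X_{jk}=\tfrac12\big(d_X^2(x_4,x_j)+d_X^2(x_4,x_k)-d_X^2(x_j,x_k)\big),$$
and define $G^Y$ likewise. Expand both matrices by (5). In $\sigma^\top G^X\sigma'$ the inner-product term is annihilated by $\sigma$, and in $\sigma^\top G^Y\sigma'$ it is annihilated by $\sigma'$. The remaining terms give
$$\sigma^\top(G^X-G^Y)\sigma'=\tfrac{16}3f_1f_2f_3\Big[\big(K_X(x)-K_Y(y)\big)\Sigma_4+o(1)\bar A\Big].$$

The left side is $O(\delta\max_{j\le3}f_j^2)$. For small $\ell_\varepsilon$, the right side has absolute value at least
$$\varepsilon|f_1f_2f_3|\bar A\ \ge\ \varepsilon A_{\min}^2\max_{j\le3}f_j^2 .$$
Hence $A_{\min}^2\lesssim\delta$. ∎

**Proposition D.2.** *Fix $\varepsilon>0$. Let $\gamma\in\Gamma_\le$ and $z\in Z_\varepsilon$, and let $E\subset B(z,\ell_\varepsilon)$ be a Borel set with $m=\gamma(E)>0$. Then $\mathcal L(\gamma)\gtrsim m^{2+q\alpha}$. If $r\le2$, then also*
$$\mathcal L(\gamma)\gtrsim(\operatorname{diam}E)^{-q(2-r)}\,m^{2+2q}.\tag{6}$$

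*Proof.* Draw $z_1,\dots,z_N$ independently from $\gamma|_E/m$. Each $x_i$ has density $O(1/m)$.

Suppose that $x_1x_2$ is the longest side of a triangle $x_1x_2x_3$ with $A\le tm$. By (4), in normal coordinates at $x_1$ the point $x_3$ lies in
$$\{v:|v|\le|u|,\ |u\wedge v|\le3tm\},\qquad u=\exp_{x_1}^{-1}x_2 .$$
This set has area at most $12tm$. Summing over the three choices of longest side, and also bounding the area of a disc, we get
$$\mathbb P\big(A(x_1,x_2,x_3)\le tm\big)\lesssim t,\qquad \mathbb P\big(d_X(x_1,x_2)^2\le tm\big)\lesssim t.\tag{7}$$

Put $\delta^q=m^{-2}\gamma^{\otimes2}(\Delta_r^q)$. By Jensen's and Markov's inequalities, $\mathbb P(\Delta_r(z_1,z_2)>\delta/t)\le t$. For a small fixed $t$, some sample avoids these three events for all of its pairs and triples. For that sample, Lemma D.1 and (3) give
$$m^2\lesssim\delta\max_{i\ne j}d_Z(z_i,z_j)^{2-r}.$$
The maximum is at most $(\operatorname{diam}E)^{2-r}$ if $r\le2$, and it is $O(m^{1-r/2})$ if $r>2$. Both claims follow. ∎

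*Proof of Theorem 3.1(1).* Since the curvature ranges are compact and disjoint, $Z=Z_\varepsilon$ for some $\varepsilon>0$. Cover $Z$ by finitely many balls of radius $\ell_\varepsilon$. One of them carries mass $\gtrsim\rho$, so Proposition D.2 gives the lower bound. The upper bound is Proposition C.1. ∎

## Appendix E. Proof of Statements (2)–(5) in Theorem 3.1

The curvature ranges are disjoint intervals. After exchanging $X$ and $Y$ if necessary, fix
$$\max K_Y=\kappa_0<\kappa_1<\min K_X .$$
By the Bonnet–Myers theorem, there is $S>\operatorname{diam}X$ with $\kappa_1S^2<\pi^2$. Let $\ell_0$ be the radius in Lemma D.1 for an $\varepsilon$ with $Z_\varepsilon=Z$.

### E.1 Comparison with a distant point

On $Y$, the comparison we need can fail across the cut locus. The next lemma shows that it holds on each of a bounded number of pieces.

**Lemma E.1.** *There are $M\in\mathbb N$ and $\ell_1>0$, smaller than half of each injectivity radius, such that for every $z=(x,y)$ the set $\{z':\Delta_1(z,z')\le\ell_1\}$ is a union of $M$ closed sets, called sheets, with the following property.*

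*Let $z_1$ lie in a sheet $F$, with $x_1\ne x$ and $y_1\ne y$. There are initial unit vectors $n_X,n_Y$ of minimizing geodesics from $x_1$ to $x$ and from $y_1$ to $y$, such that the following holds for every $z_j\in F\cap B(z_1,\ell_1)$. Put $a=d_X(x_1,x)$ and $b=d_X(x_1,x_j)$, and suppose that $\Delta_1\le\delta<\min(a,b)/2$ on all pairs from $z,z_1,z_j$. Then*
$$\chi_j\ge\theta^j_{\kappa_1},\qquad \cos\phi_j\ge\cos\theta^j_{\kappa_0}-O\big(\delta/\min(a,b)\big).\tag{8}$$
*Here $\chi_j$ is the angle between $n_X$ and the segment $x_1x_j$, $\phi_j$ is the angle between $n_Y$ and $y_1y_j$, and $\theta_\kappa^j$ is the comparison angle at $x_1$ of the triangle $x\,x_1x_j$.*

*Proof.* The first inequality is Toponogov's theorem [18]: in a complete manifold of curvature at least $\kappa_1$, the angle between two minimizing geodesics is at least the $\kappa_1$-comparison angle.

For the second, take $4\ell_1\le S-\operatorname{diam}X$. Since $K_Y\le\kappa_0$, the map $\exp_y$ is nonsingular on the closed ball of radius $S$. Let $U\subset T_yY$ be the closed ball of radius $\operatorname{diam}X+\ell_1$. By the inverse function theorem and compactness, there is $\tau>0$, independent of $y$, with the following property. If $v_1,v_j\in U$ and $|v_1-v_j|\le\tau$, the shortest segment from $\exp_yv_1$ to $\exp_yv_j$ lifts to a path $v(t)$ from $v_1$ to $v_j$ with $|v(t)|<S$.

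Cover $U$ by $M$ closed sets of diameter at most $\tau$. Assign $z'$ to the $k$-th sheet if $y'=\exp_yv'$ for some $v'$ in the $k$-th set with $|v'|=d_Y(y,y')$. Choose such a vector $v_1$ for $z_1$, and let $n_Y$ point back along the geodesic it defines. Choose such a vector $v_j$ for $z_j$.

Parametrize the lifted segment by arc length in $Y$. Hessian comparison [18] for the pulled-back metric shows that $f(t)=\operatorname{md}_{\kappa_0}|v(t)|$ satisfies
$$f''+\kappa_0f\ge1 .$$
In constant curvature $\kappa_0$, consider the hinge with the same two sides and the angle $\phi_j$. Its function $\bar f$ has the same initial data and satisfies the equality. Therefore
$$f(t)-\bar f(t)=\int_0^t\operatorname{sn}_{\kappa_0}(t-u)\,(f''+\kappa_0f-1)(u)\,du\ge0 .$$
So $d_Y(y,y_j)=|v_j|$ is at least the third side of the model hinge. Equivalently, $\phi_j$ is at most the $\kappa_0$-comparison angle of $y\,y_1y_j$ at $y_1$. Lemma B.1(ii) now gives (8). ∎

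### E.2 Points compatible with a cheap plan

For a plan $\gamma$ of mass $\rho>0$, put
$$\bar\gamma=\gamma/\rho,\qquad V(z)=\rho^{-\alpha}\int\Delta_r(z,z')\,d\bar\gamma(z').$$

**Proposition E.2.** *Fix $\Lambda,\Theta>0$, and let $\gamma\in\Gamma_\le^\rho$ satisfy $\mathcal L(\gamma)\le\Lambda\rho^{2+q\alpha}$.*

*(a) If $r<2$, then $\{V\le\Theta\}\subset R(g,C\rho)$ for one geodesic pair $g$. Moreover, for all $z$ and $\ell$,*
$$\bar\gamma(B(z,\ell))\lesssim\ell^{\beta},\qquad\beta=\frac{q(2-r)}{2+2q}.\tag{9}$$

*(b) If $r>2$, then $\{V\le\Theta\}$ lies in one ball of radius $C\sqrt\rho$.*

*Proof.* Inequality (9) follows from (6) for $\ell\le\ell_0$, and it is trivial for larger $\ell$. For the inclusions we may assume that $\rho$ is small, since otherwise a large $C$ makes the ribbon or ball equal to $Z$.

**Step 1. Good pairs.** Put $h=1$ if $r<2$, and $h=\sqrt\rho$ if $r>2$. Call a pair of points *$T$-good* if
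$$d_Z\ge h/T\qquad\text{and}\qquad\Delta_r\le T\rho^\alpha .$$
For fixed $T$ and small $\rho$, (3) shows that a good pair satisfies
$$\Delta_1=O(\rho^2/h),\qquad\Delta_2=O(\rho^2),\qquad d_X,d_Y\gtrsim h.\tag{10}$$

As $T\to\infty$, the mass $\bar\gamma(B(z,h/T))$ tends to zero uniformly in $z$, $\rho$ and $\gamma$. This follows from (9) if $r<2$, and from the density bound on $\mu$ if $r>2$. Also $\int V\,d\bar\gamma\lesssim1$ by Jensen's inequality. Markov's inequality now gives two facts, with the same uniformity.

- A pair drawn from $\bar\gamma^{\otimes2}$ is $T$-good with probability tending to one.
- If $V(z)\le\Theta$ and $z'$ is drawn from $\bar\gamma$, then $(z,z')$ is $T$-good with probability tending to one.

Together with Lemma E.1, the second fact gives a selection principle.

$(\ast)$ *If $\bar\gamma(E)\gtrsim1$ and $V(z)\le\Theta$, then for a large fixed $T$ there is $E_z\subset E$ with $\bar\gamma(E_z)\ge\bar\gamma(E)/(2M)$. It lies in one sheet of $z$, and each of its points forms a $T$-good pair with $z$.*

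Below we enlarge $T$ finitely many times, which preserves goodness. Fix a ball $Q$ of radius $\min(\ell_0,\ell_1/2)$ with $\bar\gamma(Q)\gtrsim1$.

**Step 2. Finding a ribbon when $r<2$.** Draw $N$ independent points from $\bar\gamma(\cdot\,|\,Q)$. For large $T$, all pairs are good with probability at least $1/2$. On that event, Lemma D.1 and (10) give a triple whose $X$-triangle has Heron area $O(\rho)$.

By symmetry and Fubini's theorem, there are $z',z''\in Q$ and a set $E\subset Q$ with $\bar\gamma(E)\gtrsim1$, such that for every $z_1\in E$:

- the points $z',z'',z_1$ are pairwise good;
- the triangle $x'x''x_1$ has Heron area $O(\rho)$ and longest side $x'x''$.

Let $g$ start at $z'$ and follow the shortest segments towards $x''$ and $y''$. The Euclidean comparison angle at $x'$ is acute and has sine $O(\rho)$, so it is $O(\rho)$. By Lemma B.1(ii), the corresponding angle at $y'$ has cosine $1-O(\rho^2)$, so it too is $O(\rho)$. By Lemmas B.1(i) and B.2, the same holds for the two true angles. Hence every point of $E$ is within $O(\rho)$ of $g(s)$ for some $s\in[0,\ell_1]$.

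**Step 3. The ribbon contains $\{V\le\Theta\}$.** Let $V(z)\le\Theta$, and take $E_z$ from $(\ast)$. For large $T$, it contains three pairwise good points $z_1,z_2,z_3$. Their parameters along $g$ differ by $\gtrsim1$. Label them so that $s_2<s_1<s_3$.

On each surface, the unit directions from the first point to the other two are within $O(\rho)$ of $\mp\dot g(s_1)$ in the unit tangent bundle. In the notation of Lemma E.1, this gives
$$\chi_2+\chi_3=\pi+O(\rho),\qquad\phi_2+\phi_3=\pi+O(\rho).\tag{11}$$

Let $A_j$ be the Heron area of $x\,x_1x_j$. Apply (8) with $\delta=O(\rho^2)$. Since $\arccos$ is $\frac12$-Hölder, we obtain from (8) and Lemma B.1(i) that
$$\phi_j-O(\rho)\le\theta^j_{\kappa_0}\le\theta^j_{\kappa_1}\le\chi_j,\qquad\theta^j_{\kappa_1}-\theta^j_{\kappa_0}\asymp A_j\qquad(j=2,3).$$
Sum over $j$ and use (11). Every gap in these two chains must be $O(\rho)$. Thus $A_3=O(\rho)$, and both $\chi_3$ and $\phi_3$ equal $\theta^3_{\kappa_0}+O(\rho)$.

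The sides adjacent to this angle are $\gtrsim1$, so $\sin\theta^3_{\kappa_0}=O(\rho)$. Therefore $\chi_3$ and $\phi_3$ are both $O(\rho)$ or both $\pi-O(\rho)$. In other words, $(n_X,n_Y)$ is within $O(\rho)$ of $\pm\dot g(s_1)$, with the same sign on the two surfaces.

Put $a=d_X(x_1,x)$, so that $d_Y(y_1,y)=a+O(\rho^2)$. The geodesic flow is Lipschitz on bounded time intervals. Hence
$$d_Z\big(z,g(s_1\pm a)\big)=O(\rho),$$
which proves (a).

**Step 4. Finding a patch when $r>2$.** Draw $N$ independent points from $\bar\gamma(\cdot\,|\,Q)$. By Step 1 and (7), with probability at least $1/2$ all pairs are good and all $X$-triangles have Heron area $\gtrsim h^2$. By Lemma D.1 and (3), some pair then satisfies
$$h^4\lesssim\Delta_2\lesssim d_Z^{\,2-r}h^{r+2},$$
that is, $d_Z\lesssim h$. Fubini's theorem gives a ball $E$ of radius $O(h)$ with $\bar\gamma(E)\gtrsim1$.

**Step 5. The set $\{V\le\Theta\}$ stays near the patch.** Let $V(z)\le\Theta$, and take $E_z$ from $(\ast)$. Use normal coordinates at the $X$-component of the center of $E$, rescaled by $1/h$. In these coordinates, the $X$-marginal of $\bar\gamma(\cdot\,|\,E_z)$ has uniformly bounded support and density.

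Draw four independent points from such a law. With probability $\gtrsim1$, the triangle formed by the last three contains a disc of radius $\gtrsim1$ about the first. Otherwise, weak compactness and the portmanteau theorem would give an absolutely continuous law under which the first point is almost never interior to that triangle. This is impossible near a Lebesgue density point of the set where its density is positive.

After enlarging $T$, we can therefore choose pairwise good points $z_1,\dots,z_4\in E_z$ in this position. For $j=2,3,4$, let $e_j$ and $e_j'$ be the unit directions from $x_1$ to $x_j$ and from $y_1$ to $y_j$. The rescaled metric converges smoothly to the Euclidean one as $h\to0$. So the angles between the $e_j$ are bounded away from $0$ and $\pi$, and
$$\sum_jp_je_j=0\qquad\text{for some weights }p_j\asymp1 .$$

By (5) and (10), $\langle e'_j,e'_k\rangle=\langle e_j,e_k\rangle+O(h^2)$. The vector $\sum_jp_je'_j$ thus has inner product $O(h^2)$ with $e_2'$ and $e_3'$. These two vectors form a uniformly nondegenerate basis, so $\sum_jp_je'_j=O(h^2)$. Taking inner products with $n_X$ and $n_Y$, we get
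$$\sum_jp_j(\cos\phi_j-\cos\chi_j)=O(h^2).$$
On the other hand, (8) with $\delta=O(h^3)$ gives
$$\cos\chi_j\le\cos\theta^j_{\kappa_1}\le\cos\theta^j_{\kappa_0}\le\cos\phi_j+O(h^2).$$
Every gap in these chains must therefore be $O(h^2)$.

For some $j\in\{2,3\}$ we have $\sin\chi_j\gtrsim1$, and hence $\sin\theta^j_{\kappa_1}\gtrsim1$. For this $j$, Lemma B.1(i) gives
$$h\,d_X(x_1,x)\lesssim\cos\theta^j_{\kappa_0}-\cos\theta^j_{\kappa_1}\lesssim h^2 .$$
Thus $d_X(x_1,x)\lesssim h$, and $d_Y(y_1,y)\lesssim h$ by (10). This proves (b). ∎

### E.3 Conclusion

*Proof of statement (2).* Comparison with the zero plan gives $\mathcal L(\gamma)\le2\lambda\rho^2$. By statement (1), $\rho^{q\alpha}\lesssim\lambda$.

Conversely, let $C_1$ be the constant in Proposition C.1, and put $\rho_*=(\lambda/C_1)^{1/(q\alpha)}$. For small $\lambda$ this mass is feasible. Comparison with an optimal plan of mass $\rho_*$ gives
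$$\mathcal L(\gamma)-2\lambda\rho^2\le-\lambda\rho_*^2 .$$
Hence $2\rho^2\ge\rho_*^2$. ∎

*Proof of statements (3) and (4).* The preceding proof shows that $\mathcal L(\gamma)\lesssim\rho^{2+q\alpha}$, so Proposition E.2 applies.

For a Borel set $E$ and $t\in[0,1]$, the plan $\gamma-t\gamma|_E$ is feasible. Differentiating the penalized objective at $t=0$ gives
$$\int_E\Big[\omega_1\Delta_1(z_\circ,z)^q+2\omega_2\int\Delta_r(z,z')^q\,d\gamma(z')-4\lambda\rho\Big]d\gamma(z)\le0 .$$
The integrand is continuous, so it is nonpositive on $\operatorname{supp}\gamma$. By Jensen's inequality, on that support
$$V\le\rho^{-\alpha}(2\lambda/\omega_2)^{1/q}\lesssim1 .$$

If $\omega_1>0$, the feature term and (3) give
$$\rho^{q\alpha}V(z_\circ)^q\lesssim\int\Delta_1(z_\circ,z)^q\,d\bar\gamma\lesssim\rho^{1+q\alpha},$$
so $V(z_\circ)\lesssim1$ as well. Proposition E.2 now yields the inclusions. The lower bound on the diameter in statement (3) follows from (9). ∎

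*Proof of statement (5).* By statement (1), Proposition E.2 applies. Since $\int V\,d\bar\gamma\lesssim1$, we have $\bar\gamma(V\le\Theta)\ge1-\varepsilon$ for some $\Theta$ depending on $\Lambda$ and $\varepsilon$. The set $\{V\le\Theta\}$ satisfies the required inclusion. The claims about the anchor and the diameter follow as above. ∎

## Appendix F. Proof of Theorem 3.2

Choose $x,y$ with $K_X(x)=K_Y(y)=\kappa$. Take normal coordinates at these points, with the first axis orthogonal to the gradient of the curvature on each surface. As in Appendix C, match points with equal coordinates in $[-\ell,\ell]\times[-w,w]$, where $\ell^2\le w\le\ell$ and $\ell w\asymp\rho$.

The Christoffel symbols are $O(\ell)$, so geodesics between points of this rectangle stay within $O(\ell^3)$ of straight segments. On every filled triangle with vertices $0,u,u'$ in the rectangle, both curvatures therefore equal $\kappa+O(w)$. By (5),
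$$\Delta_2\lesssim w\,(u\wedge u')^2\lesssim w\,\ell^2\min(w,|u-u'|)^2 .$$

If $r\ge2$, take $w=\ell$. Then (3) gives $\Delta_r\lesssim w\rho^{\alpha}=o(\rho^\alpha)$.

If $r<2$, take $w=\ell^2$. Since $d_Z\asymp|u-u'|$, (3) gives
$$\Delta_r\lesssim\Delta_1\lesssim\rho^2\min\Big(1,\frac{w}{|u-u'|}\Big).$$
For independent uniform points $u,u'$ of the rectangle, the last factor is bounded and tends to zero in probability, because $w/\ell\to0$. In both cases $FMPGW_\rho=o(\rho^{2+q\alpha})$.

Finally, fix $\varepsilon>0$ and cover $Z_\varepsilon$ by finitely many balls of radius $\ell_\varepsilon$ centered in $Z_\varepsilon$. For a minimizer $\gamma$, Proposition D.2 gives
$$\gamma(Z_\varepsilon)^{2+q\alpha}\lesssim\mathcal L(\gamma)=o(\rho^{2+q\alpha}).$$
Hence $\gamma(Z_\varepsilon)=o(\rho)$. ∎
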